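# Dense Error Correction by ℓ1 Minimization: Sharp Thresholds for Recovery and Classification in the Cross-and-Bouquet Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wright and Ma introduced the cross-and-bouquet model to explain why ℓ1 minimization recognizes faces from heavily corrupted images. They predicted a sharp phase transition when the dictionary size, the sparsity and the number of errors all grow in proportion to the dimension. We prove that this transition exists and compute it, for every bouquet width and every sub-Gaussian entry distribution, and we show that recovery is stable under noise up to the transition. We also prove that classification under gross errors has a second, strictly larger threshold, which does not depend on the sparsity of the signal.

## 1 Introduction

Minimizing an ℓ1 norm is a standard way to remove gross errors from linear measurements [1]. Its best-known use in machine learning is the sparse representation classifier [2]. This classifier writes a test image as a combination of training images plus an error, minimizes the ℓ1 norm of both parts, and returns the class that explains the image best. In face recognition it often finds the right subject after more than half of the pixels have been destroyed.

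This paper concerns the model that Wright and Ma [3] proposed to account for such robustness. Face images are nearly parallel, so the training matrix is far from the incoherent matrices of compressed sensing. They model its columns as a narrow Gaussian cloud around a common mean (the bouquet), placed beside the signed coordinate vectors (the cross). For any corruption fraction $\rho<1$, they prove that errors with random signs are corrected once the bouquet is narrow enough and the signal is sparse enough. Their theorem does not locate the boundary of success. For signals whose support is a given fraction of the dimension, they predict a sharp transition in $\rho$, observe one near $0.6$ in a simulation, and leave it unproved.

Later work gives recovery guarantees for incoherent matrices, up to constants or logarithms [4], [5]. Precise thresholds and error formulas are available for centered Gaussian or rotation-invariant matrices [6]–[9], and universality is known for several related problems with centered entries [10], [11]. To our knowledge, none of these results determines the transition for a bouquet. Its mean adds a rank-one term whose norm diverges relative to the rest of the matrix, and this term changes the threshold.

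Exact recovery is also more than a classifier needs. It is enough that the correct class dominate the fitted coefficients, an observation used in [12] to study consistency under subspace models. This raises a second question for the cross-and-bouquet model: how far beyond the recovery threshold does classification remain correct?

We answer both questions. Section 2 introduces the notation and the model. Section 3.1 gives the phase transition for general sign patterns and sub-Gaussian bouquets, together with stability under noise. Section 3.2 specializes it to random signs, which settles the problem of Wright and Ma and gives $0.606$ for their experiment. Section 3.3 finds the corruption level beyond which no signal can be recovered, and Section 3.4 shows that this level is the threshold for classification. The proofs are collected in Section 4.

## 2 Preliminary

### Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbf 1$ for the all-ones vector, and $t(x)=\mathbf 1^Tx$. The variable $Z$ is standard normal. All limits are taken as the number of pixels $m$ tends to infinity, and "w.h.p." means with probability tending to one. The positive constants $c,C$ depend only on the fixed parameters and may change from line to line.

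The training matrix is $A\in\mathbb R^{m\times n}$, and its columns are divided into classes $N_1,\dots,N_K$. The vector $x^{(k)}$ agrees with $x$ on $N_k$ and vanishes elsewhere. The test observation is
$$y=Ax_0+e_0+z,$$
where $x_0$ is the signal, $e_0$ is the gross error and $z$ is noise. The supports of $x_0$ and $e_0$ are $I$ and $J$, and $\sigma=\operatorname{sign}(e_0)\in\{-1,0,1\}^m$.

### Error Correction and Classification by ℓ1

> **Algorithm 1** (Wright et al. [2]).
>
> **Input:** the matrix $A$, the classes, and the observation $y$.
>
> **ℓ1 Minimization:** Find a minimizer $\hat x$ of $F(x)=\|x\|_1+\|y-Ax\|_1$, and set $\hat e=y-A\hat x$.
>
> **Classification:** Compute $\operatorname{res}_k=\|y-\hat e-A\hat x^{(k)}\|$ for each class $k$.
>
> **Output:** the class of smallest residual, with ties going to the smallest index.

When $z=0$, we say that $x_0$ is *recovered* if it is the unique minimizer of $F$.

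**Definition (Cross-and-Bouquet Model).** Fix $\delta,\nu>0$. Let $n/m\to\delta$ and
$$A=\frac{u\mathbf 1^T+\nu G}{\sqrt m},\qquad \|u\|^2=m,\qquad \|u\|_\infty\le C.$$
Here $u$ is deterministic, and the entries of $G$ are independent copies of a fixed sub-Gaussian variable with mean $0$ and variance $1$. The signs of $x_0$ and $e_0$ are deterministic and satisfy the following.

- The numbers of positive and negative entries of $x_0$, divided by $m$, converge to $\alpha_+$ and $\alpha_-$. We put $\alpha=\alpha_++\alpha_-$.
- The empirical law of the pairs $(u_i,\sigma_i)$ converges to the law of a pair $(U,S)$, with $\rho=\mathbb P(S\ne0)\in(0,1)$.

We call the errors *balanced* if $|\mathbb E[US]|<\mathbb E[|U|\,1_{\{S=0\}}]$.

We speak of *random signs* when $J$ is a uniformly random set of size $\lfloor\rho m\rfloor$ carrying independent fair signs, all independent of $G$. Conditioning on $\sigma$ gives the model above with $S$ symmetric and independent of $U$, so the errors are balanced. Convergence of the empirical law of $u$ can always be arranged by passing to subsequences. The model of [3] has Gaussian $G$ and random signs.

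## 3 Main Results

### 3.1 Phase Transition for Exact Recovery

For $r\in[0,1]$ define
$$H(r)=\min_{w\in\mathbb R}\Big\{\alpha_+\mathbb E(\nu rZ+w-1)^2+\alpha_-\mathbb E(\nu rZ+w+1)^2+(\delta-\alpha)\,\mathbb E(|\nu rZ+w|-1)_+^2\Big\}.\tag{1}$$
The minimum is attained in $[-1,1]$. Each expectation is continuous and strictly increasing in $r$, and hence so is $H$.

**Definition (The Margin).** Let $Z$ be independent of $(U,S)$. A random variable $q$, defined jointly with $(U,S,Z)$, is *admissible* if
$$|q|\le1,\qquad q=S\ \text{ on }\{S\ne0\},\qquad \mathbb E[Uq]=0.$$
The margin is
$$\Theta=\sup_{q\text{ admissible}}\Big\{\nu\,\mathbb E[Zq]-H\big(\sqrt{\mathbb Eq^2}\big)^{1/2}\Big\},\tag{2}$$
with $\Theta=-\infty$ if no $q$ is admissible.

The variable $q$ describes the entries of a dual certificate. The first term of (2) measures how far the clean pixels can move the correlations between the certificate and the training images. The second measures how far they have to move. The mean of the bouquet enters twice: it supplies the free shift $w$ in (1), and it imposes the constraint $\mathbb E[Uq]=0$.

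**Theorem 1.** *The following hold under the cross-and-bouquet model.*

*(i) Suppose that $\Theta>0$ and the errors are balanced. Then w.h.p., simultaneously for all $x_0,e_0$ with the given signs and all $z$, every minimizer of $F$ satisfies*
$$\|\hat x-x_0\|+\|\hat e-e_0\|\le C\|z\|.$$
*In particular, $x_0$ is recovered when $z=0$.*

*(ii) Suppose that $\Theta<0$ and $z=0$. Then w.h.p. $x_0$ is not a minimizer of $F$, whatever the magnitudes of the nonzero entries of $x_0$ and $e_0$.*

The threshold does not depend on the distribution of the entries, and stability requires no knowledge of the noise level. The signs of the errors do matter. For example, if $u=\mathbf 1$ and all errors are positive, then no $q$ is admissible for $\rho>1/2$.

### 3.2 Critical Corruption Level under Random Signs

For $\tau\in[0,\infty]$, let $\chi_\tau(Z)$ be $\tau Z$ clipped to $[-1,1]$, with $\chi_\infty(Z)=\operatorname{sign}(Z)$. Put $\gamma_1(\tau)=\mathbb E[Z\chi_\tau(Z)]$ and $\gamma_2(\tau)=\mathbb E[\chi_\tau(Z)^2]$. We also need the classical transition curves for signed and nonnegative sparse vectors [7], [13]:
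$$\psi(\varepsilon)=\inf_{s\ge0}\big\{\varepsilon(1+s^2)+(1-\varepsilon)\mathbb E(|Z|-s)_+^2\big\},$$
$$\psi_+(\varepsilon)=\inf_{s\in\mathbb R}\big\{\varepsilon(1+s^2)+(1-\varepsilon)\mathbb E(Z-s)_+^2\big\}.$$

**Theorem 2.** *Under random signs, the margin equals*
$$\Theta(\rho)=\max_{\tau\in[0,\infty]}\Big\{\nu(1-\rho)\gamma_1(\tau)-H\big(\sqrt{\rho+(1-\rho)\gamma_2(\tau)}\big)^{1/2}\Big\}.\tag{3}$$
*This function is continuous and strictly decreasing on $[0,1]$, and $\Theta(1)<0$. Let $\rho^*=\min\{\rho\in[0,1]:\Theta(\rho)\le0\}$. The probability of recovery tends to $1$ for $\rho<\rho^*$ and to $0$ for $\rho>\rho^*$.*

*If $\alpha_-=0$, $\alpha>0$ and $\delta\psi_+(\alpha/\delta)<1$, then as $\nu\to0$ the threshold $\rho^*$ converges to the unique solution of*
$$\delta\,\psi_+(\alpha/\delta)+\psi(\rho)=1.\tag{4}$$

The experiment in [3] uses nonnegative signals with $\delta=0.25$ and $\nu=\alpha=0.05$. Here $\psi_+(0.2)\approx0.410$, and (4) gives $\rho\approx0.606$, in agreement with the observed transition. The correction for $\nu=0.05$ is a Gaussian tail at about forty standard deviations; see (9).

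The nonnegative curve $\psi_+$ appears in (4) although Algorithm 1 has no sign constraint. A narrow bouquet supplies that constraint implicitly. This is related to the self-regularization of nonnegative regression on matrices with a common mean [14], [15].

Signals of mixed sign behave differently. For them $H\ge4\alpha_+\alpha_-/\alpha$, while $\gamma_1\le\sqrt{2/\pi}$. Hence $\rho^*=0$ as soon as $\alpha_+\alpha_-/\alpha>\nu^2/(2\pi)$.

### 3.3 Breakdown Point

Let $\rho_0=\rho_0(\delta,\nu)$ be the value of $\rho^*$ at $\alpha_+=\alpha_-=0$.

**Theorem 3.** *Assume random signs and $z=0$. If $\rho<\rho_0$, then w.h.p. all signals with at most $cm$ nonzero entries are recovered simultaneously. If $\rho>\rho_0$, then w.h.p. no signal is recovered.*

*Moreover, $\rho^*<\rho_0<1$ whenever $\alpha>0$, and*
$$1-\rho_0\sim(2\pi)^{1/4}\,\delta^{1/2}\,\nu^{3/2}\,e^{-1/(4\nu^2)}\qquad\text{as }\nu\to0.$$

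This specifies how narrow the bouquet must be for dense error correction: the critical width is asymptotic to $\big(4\log\frac1{1-\rho}\big)^{-1/2}$ as $\rho\to1$.

Theorems 1 and 2 concern one signed support at a time, as does the simulation in [3]. We do not determine the best constant $c$ in the simultaneous statement, or the behavior exactly at a threshold.

### 3.4 Classification beyond Exact Recovery

Between $\rho^*$ and $\rho_0$, Algorithm 1 returns the wrong coefficients. The next theorem shows that it still returns the right class.

**Theorem 4.** *Assume random signs and a fixed number $K\ge2$ of classes of equal size. Let $x_0$ be supported on class $Y$, with $\alpha>0$ and all nonzero entries in a fixed interval $[1,\Lambda]$. Let $\|z\|_\infty\le\Lambda$, and let $(Y,x_0,e_0,z)$ be independent of $G$.*

*(i) Suppose that $\rho<\rho_0$, and that either $\delta<1$ or $\min_{i\in J}|e_{0,i}|\to\infty$. Then w.h.p. Algorithm 1 outputs $Y$, whichever minimizer it uses.*

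*(ii) Suppose that $\rho>\rho_0$, that the entries of $G$ have a density, and that $Y$ is uniform and independent of $\sigma$. Then there are numbers $\Gamma_m\to\infty$ such that, for $e_0=\Gamma_m\sigma$, the probability of outputting $Y$ tends to $1/K$.*

The algorithm is invariant under scaling of $y$, so the interval $[1,\Lambda]$ only limits the dynamic range of the signal. On this scale the pixels of $Ax_0$ are of order $\sqrt m$, and their class-dependent part is of order one. Errors comparable to the pixel values therefore satisfy the condition in (i) for every $\delta$. The noise may be as large as the whole class-dependent part.

## 4 Proofs

Throughout, $g\in\mathbb R^n$ and $\xi\in\mathbb R^m$ are independent standard Gaussian vectors. We use the standard fact that $\|G\|,\|g\|,\|\xi\|\le C\sqrt m$ w.h.p. Fix a constant $W_0$ such that $1+\nu\|G\|/\sqrt n\le W_0$ w.h.p. We also use two published results.

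**Convex Gaussian min-max theorem** (Gordon [16]; the two-sided form is from [17], building on [18]). Let $G$ be standard Gaussian. Let $h$ and $q$ range over compact convex sets, and let $B(h,q)$ be continuous, convex in $h$ and concave in $q$. Put
$$\Phi=\min_h\max_q\{q^TGh+B\},\qquad \phi=\min_h\max_q\{\|h\|\langle\xi,q\rangle+\|q\|\langle g,h\rangle+B\}.$$
Then $\mathbb P(|\Phi-a|>b)\le2\,\mathbb P(|\phi-a|\ge b)$ for all $a\in\mathbb R$ and $b>0$.

**Smallest singular value** (Rudelson and Vershynin [19]). Consider an $N\times k$ matrix, $N\ge k$, with i.i.d. sub-Gaussian entries of mean $0$ and variance $1$. For every $\varepsilon>0$,
$$\mathbb P\big(s_{\min}\le\varepsilon(\sqrt N-\sqrt{k-1})\big)\le(C\varepsilon)^{N-k+1}+e^{-cN}.$$

### Theorem 1 Proof

We begin with two lemmas. The first extends the Gaussian comparison to sub-Gaussian entries. Its method, a leave-one-out bound followed by a Lindeberg replacement, follows [10], [11], [20].

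**Lemma 1.** *Fix $\kappa,L>0$. For each $m$, let the following be deterministic:*

- *a nonempty compact convex set $Q'\subset[-1,1]^m$ and a vector $v\in\mathbb R^m$;*
- *a convex function $f$ on $\mathbb R^n$ with $|f(h)-f(h')|\le L\|h-h'\|_1$;*
- *a convex function $\omega$ on $[0,\infty)$ such that $\omega(s)-\kappa s$ is nondecreasing.*

*Put $B(h,q)=f(h)+\omega(\|h\|^2)+\langle v,q\rangle$ and*
$$\mathcal L_G=B-\frac{\nu}{\sqrt m}q^TGh,\qquad \mathcal L=B+\frac{\nu}{\sqrt m}\big(\|h\|\langle\xi,q\rangle-\|q\|\langle g,h\rangle\big).$$
*With $h\in\mathbb R^n$ and $q\in Q'$, there are deterministic numbers $V_m$ such that each of*
$$V(G)=\min_h\max_q\mathcal L_G,\qquad \min_h\max_q\mathcal L,\qquad \max_q\min_h\mathcal L$$
*equals $V_m+o_P(m)$.*

*Proof. Gaussian entries.* W.h.p., for all $q$ and $h$, both objectives exceed their values at $(0,q)$ by at least $\kappa\|h\|^2-C\sqrt m\|h\|$. We may therefore restrict $h$ to a ball of radius $C\sqrt m$.

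The two restricted values of $\mathcal L$ are $C\sqrt m$-Lipschitz in $(g,\xi)$, so each is within $o_P(m)$ of its mean. The min-max theorem shows that $V(G)$ is within $o_P(m)$ of the first mean. By the minimax theorem, $-V(G)=\min_q\max_h(-\mathcal L_G)$, and a second application shows the same for the second mean.

*Small coordinates.* Now let $G$ be sub-Gaussian, with columns $G_j$, and let $\hat h$ attain $V(G)$. Let $V^{(j)}\ge V(G)$ be the value under the constraint $h_j=0$. By the minimax theorem there is $q^{(j)}\in Q'$, independent of $G_j$, such that $\mathcal L_G(h,q^{(j)})\ge V^{(j)}$ whenever $h_j=0$. Comparing $\hat h$ with the vector obtained by setting its $j$th entry to zero gives
$$V(G)\ge\mathcal L_G(\hat h,q^{(j)})\ge V^{(j)}+\kappa\hat h_j^2-|\hat h_j|\Big(L+\frac{\nu|\langle G_j,q^{(j)}\rangle|}{\sqrt m}\Big).$$
Thus $\kappa|\hat h_j|\le L+\nu|\langle G_j,q^{(j)}\rangle|/\sqrt m$. Since $\|q^{(j)}\|\le\sqrt m$, a sub-Gaussian union bound gives $\|\hat h\|_\infty\le\log m$ w.h.p.

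*Replacement.* Cut $[-\log m,\log m]^n$ and $Q'$ along a grid of mesh $m^{-2}$. This gives $e^{O(m\log m)}$ nonempty cells. For an $h$-cell $a$ and a $q$-cell $b$, let $X_{ab}(G)$ be the sum of three terms: the infimum of $f(h)+\omega(\|h\|^2)$ on $a$, the supremum of $\langle v,q\rangle$ on $b$, and the bilinear term of $\mathcal L_G$ at fixed representatives of the cells. Then $V(G)=\min_a\max_bX_{ab}+o_P(m)$.

Set $\beta=\log^2m$ and
$$V_\beta(G)=-\frac1\beta\log\sum_a\Big(\sum_be^{\beta X_{ab}}\Big)^{-1}.$$
This differs from $\min_a\max_bX_{ab}$ by $O(m\log m/\beta)=o(m)$.

Each $X_{ab}$ is affine in $G_{ij}$, with slope at most $\gamma=\nu\log m/\sqrt m$ in absolute value. Differentiation gives $|\partial_{ij}^lV_\beta|\le C\beta^{l-1}\gamma^l$ for $l=1,2,3$. For $\zeta(s)=s^2/(1+s^2)$, the third derivative of $\zeta((V_\beta-V_m)/m)$ in any entry is therefore at most $C\beta^2\gamma^3/m$.

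Replace the entries of $G$ by Gaussian ones, one at a time. The first two moments agree, so by Taylor's theorem $\mathbb E\,\zeta((V_\beta-V_m)/m)$ changes in total by at most $Cn\beta^2\gamma^3=o(1)$. This expectation tends to zero for Gaussian entries, and hence also for $G$. ∎

**Lemma 2.** *If $\alpha<1-\rho$, then w.h.p. every $h$ satisfies*
$$\|h_{I^c}\|_1+\|(Gh)_{J^c}\|_1/\sqrt m\ge c\sqrt m\,\|h\|.$$

*Proof.* Let $l=\lceil\varepsilon m\rceil$, where $\varepsilon<(1-\rho-\alpha)/4$. Consider submatrices of $G$ whose rows are $J^c$ with $l$ indices deleted, and whose columns are $I$ with at most $l$ indices added. By [19], each has $s_{\min}\ge c\sqrt m$ except with probability $2e^{-cm}$, where $c$ does not depend on $\varepsilon$. For small fixed $\varepsilon$, a union bound covers all of them.

Given $h$, delete the rows of the $l$ largest entries of $(Gh)_{J^c}$ in absolute value. Form $I'$ by adding to $I$ the $l$ largest entries of $h_{I^c}$, or all of them if there are fewer. Removing the $l$ largest entries of a vector leaves Euclidean norm at most $l^{-1/2}$ times its ℓ1 norm. Hence
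$$\|h_{I'^c}\|\le\frac{\|h_{I^c}\|_1}{\sqrt l},\qquad c\sqrt m\,\|h_{I'}\|\le\frac{\|(Gh)_{J^c}\|_1}{\sqrt l}+\|G\|\,\|h_{I'^c}\|.$$
Combining the two bounds proves the lemma. ∎

We now prove the theorem. Let $P$ and $Q$ be the subdifferentials of the ℓ1 norm at $x_0$ and $e_0$. For $\eta\in[0,1)$ put
$$P_\eta=\{p\in P:\|p_{I^c}\|_\infty\le1-\eta\},\qquad \mathcal C_\eta=\{p-w\mathbf 1:p\in P_\eta,\ |w|\le W_0\}.$$
The law of large numbers and Lipschitz continuity in $(r,w)$ give
$$\operatorname{dist}(\nu rg,\mathcal C_0)=\sqrt{mH(r)}+o_P(\sqrt m)\quad\text{uniformly in }r\in[0,1].\tag{5}$$
Replacing $\mathcal C_0$ by $\mathcal C_\eta$ increases this distance by at most $\eta\sqrt n$.

Let $f$ be the support function of $\mathcal C_\eta$. If $x\notin\mathcal C_\eta$, the minimum of $f(h)-\langle x,h\rangle$ over unit vectors is $-\operatorname{dist}(x,\mathcal C_\eta)$. So for any $\lambda\in\mathbb R$,
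$$\min_h\big\{\lambda\|h\|+f(h)-\langle x,h\rangle+\tfrac12\|h\|^2\big\}=-\tfrac12\big(\operatorname{dist}(x,\mathcal C_\eta)-\lambda\big)_+^2.$$
For $\lambda=0$ this also holds when $x\in\mathcal C_\eta$.

Every $q\in Q$ has $\|q\|^2\ge|J|$. By (5), w.h.p. $\nu\|q\|g/\sqrt m\notin\mathcal C_\eta$ for all such $q$. Apply Lemma 1 with $v=0$ and $\omega(s)=s/2$, and exchange the minimum and maximum in $V(G)$. For any deterministic nonempty compact convex $Q'\subset Q$, we obtain
$$\min_{q\in Q'}\operatorname{dist}^2\Big(\frac{\nu G^Tq}{\sqrt m},\mathcal C_\eta\Big)=\min_{q\in Q'}\Big(\operatorname{dist}\Big(\frac{\nu\|q\|g}{\sqrt m},\mathcal C_\eta\Big)-\frac{\nu\langle\xi,q\rangle}{\sqrt m}\Big)_+^2+o_P(m).\tag{6}$$

Take $\xi$ to be an initial segment of one Gaussian sequence. By Hoeffding's inequality and the Borel–Cantelli lemma, the empirical law of $(u_i,\sigma_i,\xi_i)$ converges almost surely to that of $(U,S,Z)$. Also $\|\xi\|^2/m\to1$ almost surely.

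*Proof of (ii).* If $x_0$ minimizes $F$, there are $p\in P$ and $q\in Q$ with
$$p=A^Tq=w\mathbf 1+\nu G^Tq/\sqrt m,\qquad w=\langle u,q\rangle/\sqrt m.$$
Taking norms gives $|w|\le1+\nu\|G\|/\sqrt n\le W_0$ w.h.p. Thus $q$ belongs to $Q'=\{q\in Q:|\langle u,q\rangle|\le W_0\sqrt m\}$, and the left side of (6) vanishes for $\eta=0$. This is impossible if $Q'$ is empty, so we consider only those $m$ for which it is not.

For any sequence of vectors $q\in Q'$, the empirical laws of $(u_i,\sigma_i,\xi_i,q_i)$ are tight, and every subsequential limit defines an admissible variable. Along such a subsequence, $\|q\|^2/m$ and $\langle\xi,q\rangle/m$ converge to the corresponding expectations, the latter by uniform integrability. Therefore, almost surely,
$$\limsup_m\max_{q\in Q'}\Big\{\frac{\nu\langle\xi,q\rangle}{m}-H\Big(\frac{\|q\|}{\sqrt m}\Big)^{1/2}\Big\}\le\Theta<0.$$
By (5), the right side of (6) is at least $cm$ w.h.p. Hence w.h.p. no such pair $(p,q)$ exists. This event involves only the signs of $x_0$ and $e_0$.

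*Proof of (i).* Take an admissible $q$ with positive value in (2). We have $\mathbb E[Zq]\le\sqrt{(1-\rho)\mathbb Eq^2}$ and $H(r)\ge\alpha\nu^2r^2$. Thus $\alpha<1-\rho$, and Lemma 2 applies.

Replacing $q$ by its conditional expectation given $(U,S,Z)$ does not decrease its value. By balance, for some $\lambda\in(0,1)$ the variables
$$q_0^\pm=S\pm\lambda\operatorname{sign}(U)1_{\{S=0\}}$$
satisfy $\pm\mathbb E[Uq_0^\pm]>0$. Take a convex combination of $q$ and $q_0^\pm$ with small weight on the latter, and approximate it in $L^2$ by a continuous function. We obtain $\eta>0$ and continuous functions $q^\pm(U,S,Z)$, equal to $S$ when $S\ne0$ and bounded by $1-\eta$ when $S=0$, such that
$$\pm\mathbb E[Uq^\pm]>3\eta,\qquad \nu\,\mathbb E[Zq^\pm]>H\big(\sqrt{\mathbb E(q^\pm)^2}\big)^{1/2}+\eta\sqrt\delta.$$

Define
$$Q^\pm=\{q\in Q:\|q_{J^c}\|_\infty\le1-\eta,\ \pm\langle u,q\rangle\ge3\eta m\}.$$
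W.h.p. the vector with entries $q^\pm(u_i,\sigma_i,\xi_i)$ lies in $Q^\pm$ and makes the positive part in (6) vanish. So for each sign there are $q\in Q^\pm$, $p\in P_\eta$ and $|w|\le W_0$ such that
$$d=\nu G^Tq/\sqrt m+w\mathbf 1-p\qquad\text{satisfies}\qquad\|d\|=o_P(\sqrt m).$$

Consider
$$D(h)=\max_{p\in P}\langle p,h\rangle+\max_{q\in Q}\langle q,-Ah\rangle.$$
Given $h$, choose the triple $(q,p,w)$ for which $\langle u,q\rangle t(h)\le-3\eta m|t(h)|$. The slack in $p$ and $q$ gives
$$\begin{aligned}D(h)&\ge\langle p,h\rangle-\langle q,Ah\rangle+\eta\|h_{I^c}\|_1+\eta\|(Ah)_{J^c}\|_1\\&\ge(3\eta\sqrt m-W_0)|t(h)|-\|d\|\|h\|+\eta\|h_{I^c}\|_1+\eta\|(Ah)_{J^c}\|_1.\end{aligned}$$
Since $\|u\|_1\le m$, we have $\|(Ah)_{J^c}\|_1\ge\nu\|(Gh)_{J^c}\|_1/\sqrt m-\sqrt m|t(h)|$. Lemma 2 now shows that w.h.p.
$$D(h)\ge c\sqrt m\,\big(\|h\|+|t(h)|\big)\qquad\text{for all }h.\tag{7}$$

By convexity, $F(x_0+h)-F(x_0)\ge D(h)-2\|z\|_1$. For $h=\hat x-x_0$ this yields $\|h\|+|t(h)|\le C\|z\|$. Finally, $\hat e-e_0=z-Ah$ and $\|Ah\|\le|t(h)|+C\|h\|$. ∎

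### Theorem 2 Proof

Drop the constraint $\mathbb E[Uq]=0$ for the moment. Given $q$, choose $\tau$ with $\mathbb E[q^2\mid S=0]=\gamma_2(\tau)$. For $0<\tau<\infty$, the value $\chi_\tau(Z)$ maximizes $Zq-q^2/(2\tau)$ over $|q|\le1$. Hence $\mathbb E[Zq\mid S=0]\le\gamma_1(\tau)$, and this is immediate for $\tau\in\{0,\infty\}$. Equality holds for $q=S+\chi_\tau(Z)1_{\{S=0\}}$, which also satisfies $\mathbb E[Uq]=0$. This proves (3).

The expression maximized in (3) is jointly continuous on the compact set $[0,1]\times[0,\infty]$. It is strictly decreasing in $\rho$, through the first term if $\tau>0$ and through the second if $\tau=0$. So $\Theta$ is continuous and strictly decreasing, and $\Theta(1)=-H(1)^{1/2}<0$. Theorem 1, applied conditionally on $\sigma$, gives the transition.

Now let $\alpha_-=0$ and $r>0$. Substituting $w=1-\nu rs$ in (1) gives
$$\frac{H(r)}{\nu^2r^2}=\min_s\Big\{\alpha(1+s^2)+(\delta-\alpha)\Big[\mathbb E(Z-s)_+^2+\mathbb E\Big(s-Z-\frac2{\nu r}\Big)_+^2\Big]\Big\}.\tag{8}$$
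If $s_0$ attains $\psi_+(\alpha/\delta)$, it follows that
$$0\le\frac{H(r)}{\nu^2r^2}-\delta\psi_+(\alpha/\delta)\le\delta\,\mathbb E(s_0-Z-2/\nu)_+^2.\tag{9}$$
Thus, for fixed $\rho\in(0,1)$, the ratio $\Theta(\rho)/\nu$ converges as $\nu\to0$. Its limit has the sign of
$$\max_\tau\frac{(1-\rho)^2\gamma_1(\tau)^2}{\rho+(1-\rho)\gamma_2(\tau)}-\delta\psi_+(\alpha/\delta).$$
By the first paragraph, the maximum here equals
$$\sup_q\frac{(\mathbb E[Zq])_+^2}{\mathbb Eq^2}=1-\inf_{s\ge0,\,q}\mathbb E(Z-sq)^2=1-\psi(\rho),$$
where $q$ ranges over variables with $|q|\le1$ and $q=S$ on $\{S\ne0\}$. The function $\psi$ increases continuously and strictly from $0$ to $1$, so $\rho^*$ converges to the root of (4). ∎

### Theorem 3 Proof

If $\rho<\rho_0$, then (7) with $I=\emptyset$ says that w.h.p.
$$\|h\|_1+\max_{q\in Q}\langle q,-Ah\rangle\ge c\sqrt m\,\big(\|h\|+|t(h)|\big)\qquad\text{for all }h.\tag{10}$$
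A signal with $l$ nonzero entries satisfies $\|x_0+h\|_1-\|x_0\|_1\ge\|h\|_1-2\sqrt l\,\|h\|$. It is therefore recovered whenever $2\sqrt l<c\sqrt m$.

If $\rho>\rho_0$, the proof of Theorem 1(ii) shows that w.h.p. no $q\in Q$ has $A^Tq\in[-1,1]^n$. This cube contains every subdifferential of the ℓ1 norm, so no signal is recovered.

Let $H_0$ and $\Theta_0$ denote the functions for $\alpha=0$. By symmetry and convexity the minimum in (1) is attained at $w=0$. The Gaussian tail expansion then gives
$$H_0(r)=\delta\,\mathbb E(\nu r|Z|-1)_+^2\sim\frac{4\delta(\nu r)^5}{\sqrt{2\pi}}e^{-1/(2\nu^2r^2)}\qquad\text{as }\nu r\to0.\tag{11}$$
As $\tau\to0$ we have $\gamma_1(\tau)\sim\tau$ and $\gamma_2(\tau)\le\tau^2$, so $\Theta_0(0)>0$. Hence $0<\rho_0<1$ and $\Theta_0(\rho_0)=0$. If $\alpha>0$, then $H(r)>H_0(r)$ for $r>0$. Thus $\Theta(\rho_0)<0$ and $\rho^*<\rho_0$.

In (3), the choice $\tau=\infty$ bounds $\Theta_0(\rho_0)$ from below. The inequalities $\gamma_1\le\sqrt{2/\pi}$ and $\gamma_2\ge0$ bound it from above. Together they give
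$$H_0(\sqrt{\rho_0})^{1/2}\le\nu(1-\rho_0)\sqrt{2/\pi}\le H_0(1)^{1/2}.$$
The upper bound implies $1-\rho_0=o(\nu^2)$ as $\nu\to0$. By (11), the two outer terms are then asymptotically equal, which gives the stated formula. ∎

### Theorem 4 Proof

For part (i), condition on $(Y,x_0,e_0,z)$ and relabel so that $Y=1$. Put $X=\|x_0\|_1$, which is of order $m$, and $t_k(x)=t(x^{(k)})$. In what follows, $\ell$ denotes any of the $2(K-1)$ linear forms
$$t_1-t_k,\qquad 2t-t_1-t_k\qquad(k\ne1).$$
Their coefficients lie in $[-2,2]$.

We will show that $\ell(\hat x)\ge cm$. The first lemma says that a vector violating such a bound can be moved closer to $x_0$ without worsening the other quantities in the Gaussian comparison. The second says that this move lowers the objective.

**Lemma 3.** *For every $R$ there are $\eta,c>0$ such that the following holds w.h.p. Suppose that $\|h\|\le R\sqrt m$, $|t(h)|\le X/2$ and $\ell(x_0+h)\le2\eta m$. Then some $h'$ satisfies*
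$$\|x_0+h'\|_1\le\|x_0+h\|_1,\qquad t(h')=t(h),\qquad\langle g,h'\rangle=\langle g,h\rangle,\tag{12}$$
*and $c\sqrt m\le\|h'\|\le\|h\|-c\sqrt m$.*

*Proof.* Let $h^\circ$ be the point of least norm in the polytope defined by (12), and put $x^\circ=x_0+h^\circ$. The constraints are polyhedral, so Lagrange multipliers exist. They give
$$x_j^\circ=\varphi(x_{0,j}+\lambda g_j),\qquad \varphi(s)=(s-b_+)_+-(b_--s)_+,$$
for some $\lambda\in\mathbb R$ and $b_-\le b_+$. The function $\varphi$ is nondecreasing and $1$-Lipschitz.

We first bound $\lambda$. Since $\|x^\circ\|\le C\sqrt m$ and $t(x^\circ)\ge X/2$, the Cauchy–Schwarz and Markov inequalities show that at least $cm$ entries of $x^\circ$ lie in $(0,C]$. For these indices, $\lambda g_j\in[b_+-\Lambda,b_++C]$. By the Glivenko–Cantelli theorem, w.h.p. every interval containing $cm$ of the $g_j$ has length bounded below by a positive constant. Hence $|\lambda|\le C$.

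The empirical laws of $g$ on $I$, on each class, and on all indices converge in probability to the normal law in the Wasserstein-1 distance. The averages of a $1$-Lipschitz function of $\lambda g_j$ over these sets therefore agree up to $o_P(1)$, uniformly in the function and in $|\lambda|\le C$. Put
$$\Delta=\sum_{j\in I}\big[\varphi(x_{0,j}+\lambda g_j)-\varphi(\lambda g_j)\big]\in[0,X].$$
Since $\sum_j\varphi(\lambda g_j)=t(x^\circ)-\Delta$, we get
$$t_k(x^\circ)=\frac{t(x^\circ)-\Delta}{K}+\Delta\,1_{\{k=1\}}+o_P(m).$$
Up to $o_P(m)$, the two kinds of form therefore take the values $\Delta$ and
$$(2-2/K)\,t(x^\circ)-(1-2/K)\Delta\ge X/K.$$

We claim that $\Delta\ge cm$. This is clear if $\Delta\ge X/4$. Otherwise $\sum_j(\lambda g_j-b_+)_+\ge X/4$, and comparing averages gives $\sum_{j\in I}(\lambda g_j-b_+)_+\ge cm$. Each positive term of this sum is at most $x_j^\circ$, so by Cauchy–Schwarz there are at least $cm$ such terms. Each of their indices contributes $x_{0,j}\ge1$ to $\Delta$, proving the claim.

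Thus $\ell(x^\circ)\ge3\eta m$ for a suitable $\eta>0$, and so $\|h-h^\circ\|\ge\eta m/(2\sqrt n)$. The minimality of $h^\circ$ gives $\langle h^\circ,h-h^\circ\rangle\ge0$. The midpoint $h'=(h+h^\circ)/2$ therefore satisfies (12) and
$$\tfrac14\|h-h^\circ\|^2\le\|h'\|^2\le\|h\|^2-\tfrac12\|h-h^\circ\|^2.$$
Since $\|h\|\le R\sqrt m$, the lemma follows. ∎

Set $\delta'=(1+\delta)/2$ if $\delta<1$, and $\delta'=2\delta$ otherwise. Then $\|g\|^2\le\delta'm$ w.h.p.

**Lemma 4.** *Fix $c_0,C_0>0$. Let $v\in\mathbb R^m$ be deterministic with $\|v_{J^c}\|_\infty\le C_0$, and assume that $\delta<1$ or $\min_{i\in J}|v_i|\to\infty$. Define*
$$M(a,b)=\max_{\|q\|_\infty\le1}\big\{\langle q,v+a\xi\rangle-b\sqrt m\,\|q\|\big\}.$$
*There is $c>0$, depending only on $c_0,C_0,\delta,\rho$, such that w.h.p.*
$$M(a,b)-M(a',b)\ge cm$$
*whenever $c_0\le a'\le a-c_0$, $a\le C_0$ and $b\le a'\sqrt{\delta'}$.*

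*Proof.* For $\theta\ge0$, let $\operatorname{hub}_\theta(s)=\max_{|q|\le1}(qs-\theta q^2/2)$. If $b\le0$, then $M(a,b)=\sum_i\operatorname{hub}_0(v_i+a\xi_i)+|b|m$. If $b>0$, the arithmetic-geometric mean inequality gives
$$M(a,b)=\sup_{\theta>0}\Big\{\sum_i\operatorname{hub}_\theta(v_i+a\xi_i)-\frac{b^2m}{2\theta}\Big\}.$$
At $a'$, the derivative in $\theta$ of the expression in braces has the sign of
$$b^2m-\sum_i\min\{(v_i+a'\xi_i)^2,\theta^2\}.$$
This is positive for small $\theta$. We check that w.h.p. it is negative for all $\theta\ge\theta_1$, where $\theta_1$ is a large constant.

- If $\min_{i\in J}|v_i|\to\infty$, the indices $i\in J$ with $|\xi_i|\le1$ contribute at least $\theta_1^2\rho m/2$ to the sum. This exceeds $\delta'C_0^2m$ for large $\theta_1$.
- If $\delta<1$, each summand has mean at least $\mathbb E\min\{a'^2Z^2,\theta_1^2\}$, because shifting a centered Gaussian stochastically increases its absolute value. For large $\theta_1$ this mean is at least $a'^2(1+\delta')/2>\delta'a'^2$. The law of large numbers holds uniformly in $a'\in[c_0,C_0]$, since the summands at $\theta_1$ are bounded and $2\theta_1|\xi_i|$-Lipschitz in $a'$.

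So the supremum at $a'$ is attained in $(0,\theta_1]$. For either sign of $b$, there is thus $\theta\in[0,\theta_1]$ with
$$M(a,b)-M(a',b)\ge\sum_i\big[\operatorname{hub}_\theta(v_i+a\xi_i)-\operatorname{hub}_\theta(v_i+a'\xi_i)\big].$$

The function $a\mapsto\mathbb E\operatorname{hub}_\theta(v_i+aZ)$ is convex and even. By strict Jensen, its value at any $a>0$ exceeds its value at $0$, so it is strictly increasing on $[0,\infty)$. Every bracket therefore has nonnegative mean. By compactness, those with $i\notin J$ have mean at least $c$.

The brackets are bounded by $C(1+|\xi_i|)$ and are Lipschitz in $(a,a',\theta)$ with a constant of the same form. Chebyshev's inequality on a finite net shows that their sum is uniformly within $o_P(m)$ of its mean. ∎

*Proof of (i).* Write $\hat h=\hat x-x_0$. Since $F(\hat x)\le F(x_0)$, the left side of (10) at $\hat h$ is at most $2X+2\|z\|_1\le Cm$. Hence, for a constant $T$, w.h.p. every minimizer satisfies
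$$\|\hat h\|+|t(\hat h)|\le T\sqrt m.\tag{13}$$

As in [12, Lemma 1], the residual rule compares the contributions of the other classes. Here this reads
$$\operatorname{res}_k=\|A(\hat x-\hat x^{(k)})\|=|t(\hat x)-t_k(\hat x)|+O(\sqrt m).$$
The smaller of the two forms associated with $k$ is $(t-t_k)-|t-t_1|$. It therefore suffices to show that, for some $\eta>0$, w.h.p. $\ell(\hat x)>\eta m$ for each form $\ell$.

Fix $s\in[-T,T]$, $\kappa\in(0,1)$ and $W\ge W_0$. We apply Lemma 1 with
$$Q'=[-1,1]^m,\qquad v=e_0+z-su,\qquad \omega(r)=\kappa r+(r-T^2m)_+,$$
and with each of the two functions
$$f(h)=\|x_0+h\|_1+W|t(h)|,\qquad \tilde f(h)=f(h)+\big(\ell(x_0+h)-\eta m\big)_+.$$
Call the resulting values $V$ and $\tilde V$. Up to $o_P(m)$, the value $V$ is the minimum of
$$f(h)+\omega(\|h\|^2)+M\Big(\frac{\nu\|h\|}{\sqrt m},\frac{\nu\langle g,h\rangle}{m}\Big),\tag{14}$$
and $\tilde V$ is the minimum of the same expression with $\tilde f$ in place of $f$.

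Let $h$ attain the latter minimum. The value at zero is at most $2X+\|v\|_1$, because $\ell(x_0)=X$. The value at $h$ is at least
$$W|t(h)|+\|h\|^2-T^2m+\|v\|_1-C\sqrt m\,\|h\|.$$
So $\|h\|\le R\sqrt m$ and $W|t(h)|\le Cm$, with $R$ and $C$ independent of $W,\eta,\kappa,s$. Fix $W$ large enough that $|t(h)|\le X/2$, and take $\eta$ from Lemma 3.

If $\ell(x_0+h)>2\eta m$, replacing $\tilde f$ by $f$ lowers the value by at least $\eta m$. Otherwise, replace $h$ by the vector $h'$ of Lemma 3. The first two terms of (14) do not increase. The last decreases by $cm$ by Lemma 4, which applies because $\langle g,h\rangle=\langle g,h'\rangle\le\sqrt{\delta'm}\,\|h'\|$. In either case, w.h.p.
$$\tilde V\ge V+c_1m,\tag{15}$$
where $c_1>0$ does not depend on $\kappa$ or $s$.

We now compare these values with $F$. Maximizing over $q$ gives $V=\min_h\{F_s(h)+\omega(\|h\|^2)\}$, where
$$F_s(h)=f(h)+\|v-\nu Gh/\sqrt m\|_1.$$
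For any $h$, the vector $\bar h=h+(s\sqrt m-t(h))\mathbf 1/n$ has $t(\bar h)=s\sqrt m$. Therefore $y-A(x_0+\bar h)=v-\nu G\bar h/\sqrt m$. Passing from $h$ to $\bar h$ changes the two ℓ1 norms by at most $W_0|s\sqrt m-t(h)|$ in total. Hence $F(x_0+\bar h)\le F_s(h)+WT\sqrt m$, and
$$V\ge\min F-WT\sqrt m.$$

Suppose that some minimizer has $\ell(\hat x)\le\eta m$ and $|t(\hat h)/\sqrt m-s|\le\kappa$. Evaluating at $\hat h$, and using (13) and $\|u\|_1\le m$, gives
$$\tilde V\le\min F+WT\sqrt m+\kappa(1+T^2)m.$$
If $\kappa(1+T^2)<c_1/2$, the last two bounds contradict (15) for large $m$. A union bound over a finite $\kappa$-net of $[-T,T]$ and over the forms $\ell$ completes the proof of (i).

*Proof of (ii).* Run Algorithm 1 on the input $\sigma$. By Theorem 1(ii) with zero signal, w.h.p. $x=0$ is not a minimizer. We show that on this event, almost surely, the output is constant in a neighborhood of $\sigma$.

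The linear program $\min\{\|x\|_1+\|e\|_1:Ax+e=\sigma\}$ has an optimal basis. It consists of signed columns of $A$ indexed by a set $\mathcal B$, and signed coordinate vectors outside a set $\mathcal R$, where $|\mathcal R|=|\mathcal B|$. Its primal solution has $x_{\mathcal B}=A_{\mathcal R,\mathcal B}^{-1}\sigma_{\mathcal R}\ne0$. Let $q$ be its dual solution.

For each of the finitely many signed bases with $\sigma_{\mathcal R}\ne0$, none of the following rational functions of $A$ vanishes identically.

- *The coordinate $x_j$ for $j\in\mathcal B$, and $\operatorname{res}_k^2-\operatorname{res}_{k'}^2$ when $\mathcal B$ contains some $j\in N_k$ and $k'\ne k$.* Take the $j$th column of $A_{\mathcal R,\mathcal B}$ equal to $\sigma_{\mathcal R}$. Then $x$ is the $j$th coordinate vector, and $\operatorname{res}_k=0<\operatorname{res}_{k'}$.
- *The coordinate $e_i$ for $i\notin\mathcal R$.* Row $i$ of $A$ can be varied without changing $x\ne0$.
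- *The slacks $1\pm q_i$ for $i\in\mathcal R$, and $1\pm(A^Tq)_j$ for $j\notin\mathcal B$.* Multiplying $A_{\mathcal R,\mathcal B}$ by a large number sends $q_{\mathcal R}$ to zero. A column outside $\mathcal B$ can be set to zero without changing $q$.

Since $A$ has a density, all these quantities are almost surely nonzero. The optimal basis is then primal and dual nondegenerate, so it gives the unique solution for every input near $\sigma$. Strict comparisons between residuals persist nearby. The only ties are between classes that miss $\mathcal B$, and these persist too. Thus the output is locally constant.

The output is unchanged when $y$ is replaced by
$$y/\Gamma_m=\sigma+(Ax_0+z)/\Gamma_m.$$
For deterministic $\Gamma_m$ growing fast enough, this vector lies in the neighborhood above w.h.p. The output then agrees w.h.p. with a function of $(A,\sigma)$, which is independent of $Y$. Its probability of being correct therefore tends to $1/K$. ∎
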